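# A Square-Root Law for the Non-Convex Stability of Weight Averaging Schemes That Keep the Convex Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2024a) argue that stochastic weight averaging (SWA) damps the expansion of stochastic gradient descent (SGD) on non-convex losses. We determine how much damping averaging can provide. We fix the step sizes and let the output and every gradient query be a predetermined average of earlier iterates. The losses are Lipschitz and $\beta$-smooth, and $T$ steps are taken on $n$ examples, sampled with or without replacement.

For step sizes $c/t$, primal averaging, which queries the weighted running average, has uniform stability $O(e^{2\sqrt{c\beta\ln T}}/n)$. The constant 2 is optimal among schemes that keep the classical guarantee of averaged SGD on convex Lipschitz functions. For $T\le n$, each of them has expected generalization gap at least $e^{(2-o(1))\sqrt{c\beta\ln T}}/n$ on some problem with losses in $[0,1]$. For every constant step size, primal averaging has the best worst-case uniform stability among these schemes, within a factor of 8.

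Two further lower bounds hold for step sizes $c/t$ and $T\le n$. Keeping the convex rate up to a constant factor forces a gap of $e^{\Omega(\sqrt{\ln T})}/n$. Reaching approximate stationarity at the rate of SGD, with constant output weight on the later iterates, forces $T^{\Omega(1)}/n$.

## 1. Introduction

Averaging the weights along a training run often improves the test error of a neural network (Izmailov et al., 2018). Algorithmic stability offers a possible explanation. On a $\beta$-smooth non-convex loss, an SGD step of size $\alpha$ can multiply the distance between two runs by $1+\alpha\beta$. With step sizes $c/t$, this leads to the generalization bound $O(T^{c\beta/(1+c\beta)}/n)$ of Hardt et al. (2016). Wang et al. (2024a, Remark 5.4) propose that averaging replaces this factor by $1+\alpha\beta/T$, and they state the bound $O(T^{c\beta/(2+c\beta)}/n)$ for SWA.

This raises the question of how small the factor can be made. Averaging only the output leaves the trajectory unchanged, so we also allow gradients to be evaluated at averages. Some requirement on optimization is then needed, since a scheme that never leaves its initial point is perfectly stable. Our main requirement is the classical guarantee of averaged SGD on convex functions.

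There are three difficulties. ① A scheme has order $T^2$ free weights, and an optimization guarantee constrains them only implicitly. ② A large expansion need not produce a generalization gap on i.i.d. data, because Lipschitz gradients saturate. ③ An argument that uses the exact constant in a guarantee does not cover schemes that lose a constant factor.

For the first, we perturb a worst-case convex function to obtain a rearrangement inequality for the weights. For the second, we build a problem on which every example has a monotone influence. For the third, we show that the logarithm of the expansion limits progress along the chain functions used in oracle lower bounds. The resulting optimal expansion is $\exp(2\sqrt{\alpha\beta T})$, up to a power of $\alpha\beta T$, for constant $\alpha$ with $1/T\le\alpha\beta\le1$. This corresponds to a factor of about $1+\sqrt{\alpha\beta/t}$ at step $t$.

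*Table 1.* Worst-case generalization for smooth Lipschitz losses in $[0,1]$, with step sizes $c/t$, $a=c\beta$ and $T\le n$.

| Algorithm | Bound | Source |
|---|---|---|
| SGD | $O(T^{a/(1+a)}/n)$ | Hardt et al. (2016) |
| SWA | $O(T^{a/(2+a)}/n)$ | stated by Wang et al. (2024a); see Remark 4.6 |
| Primal averaging | $O(e^{2\sqrt{a\ln T}}/n)$ | Theorem 4.5 |
| Any scheme with the exact convex guarantee | $\ge e^{(2-o(1))\sqrt{a\ln T}}/n$ | Theorem 4.5 |
| Any scheme with the convex rate, up to a constant | $\ge e^{\Omega(\sqrt{\ln T})}/n$ | Theorem 5.2 |
| Any scheme with SGD's stationarity rate and constant output weight afterwards | $\ge T^{\Omega(1)}/n$ | Theorem 5.3 |

### 1.1. Our Contributions

- We show that primal averaging with step sizes $c/t$ has non-convex stability $T^{o(1)}/n$ for every fixed $c$.
- For constant step sizes, we find the exact minimum of the expansion over all schemes that keep the convex guarantee. Primal averaging attains it.
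- For these schemes, we prove matching lower bounds on the expected generalization gap. They have the sharp constant in the exponent for step sizes $c/t$ and $T\le n$. They are sharp up to an absolute factor for sufficiently small constant steps and large $n$.
- We convert oracle lower bounds into generalization lower bounds for schemes that keep an optimization rate only up to a constant.

## 2. Related Work

**Averaging algorithms.** Averaging the output is classical (Polyak & Juditsky, 1992). Primal averaging is also known: its convex guarantee is due to Nesterov & Shikhman (2015), with a general online-to-batch form by Cutkosky (2019). It is a form of momentum (Defazio, 2020), and Schedule-Free SGD interpolates between it and output averaging (Defazio et al., 2024). Chae & Kim (2026) study the non-convex convergence of that family. A Bessel function of the kind in our bounds appears in the continuous-time analysis of acceleration by Su et al. (2016).

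**Generalization analysis.** The stability framework is due to Bousquet & Elisseeff (2002). For non-convex losses and step sizes $c/t$, the bounds for SGD (Hardt et al., 2016; Kuzborskij & Lampert, 2018), finite weight averaging (Wang et al., 2024b) and early momentum (Ramezani-Kebrya et al., 2024) all grow as a power of $T$. On convex losses, Lei et al. (2026) prove stability of SGD with momentum, while Attia & Koren (2021) show that Nesterov's method can be exponentially unstable.

**Lower bounds.** Zhang et al. (2022) use negative curvature to bound the stability of SGD from below. Nikolakakis et al. (2023) bound its generalization gap from below for smooth non-convex losses that are not Lipschitz. Our proofs also use Gram-matrix constructions from performance estimation (Drori & Teboulle, 2014), the hard functions of Nesterov (2004) and Carmon et al. (2020), and exponentially weighted norms in the manner of Combes & Thomas (1973).

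Apart from Wang et al. (2024a), the closest work is Chen et al. (2018), who show that fast convergence on convex losses forces instability on convex losses. We ask what a convergence guarantee forces on non-convex losses, and we optimize over the averaging weights.

## 3. Preliminary

### 3.1. Problem Setup

A problem consists of a distribution $\mathcal D$ and a loss $g(w;z)$ that is $L$-Lipschitz and $\beta$-smooth in $w$, in any finite dimension. For $S=(z_1,\dots,z_n)\sim\mathcal D^n$, the population and empirical risks are $R_{\mathcal D}$ and $R_S$. We write $w[l]$ for a coordinate of $w$. The Huber function $H_\rho$ is defined by $H_\rho(0)=0$ and $H_\rho'(x)=\beta\max\{-\rho,\min\{x,\rho\}\}$.

The sampled indices $i_1,\dots,i_T$ are independent of $S$. Each is uniform on $\{1,\dots,n\}$, and

$$\sum_{j,j'\le k}\Pr(i_j=i_{j'})\le k+k^2/n\qquad(k\le T).\tag{1}$$

Sampling with replacement satisfies (1). So do one pass without replacement, random reshuffling and cycling through one random permutation, because each index then occurs at most $\lceil k/n\rceil$ times in the first $k$ steps.

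### 3.2. Averaging Schemes

Fix step sizes $\alpha_1\ge\alpha_2\ge\dots>0$. Put $N=T+1$, $\tau_t=\sum_{j\le t}\alpha_j$ and $\tau=\tau_N$.

**Definition 3.1** (Averaging scheme). A scheme $\mathsf A$ is a deterministic array with $1\ge q_{t1}\ge\dots\ge q_{t,t-1}\ge0$ for $t\le N$. We set $q_{tj}=0$ for $j\ge t$. The scheme acts on a sequence $v$ by

$$(\mathsf Av)_t=v_0+\sum_{1\le j<t}q_{tj}(v_j-v_{j-1}).$$

Starting from $w_0=0$, it runs

$$y_t=(\mathsf Aw)_t,\qquad w_t=w_{t-1}-\alpha_t\nabla g(y_t;z_{i_t})\qquad(1\le t\le T)$$

and returns $\bar w=y_N=(\mathsf Aw)_N$.

Thus $y_t$ is an arbitrary convex combination of $w_0,\dots,w_{t-1}$, and $q_{tj}$ is its total weight on $w_j$ and later iterates. We write $\bar w=\sum_{t=0}^Tp_tw_t$. The weights may depend on $T,n,L,\beta$ and the step sizes.

SWA, tail averaging and exponential averaging of the output have $y_t=w_{t-1}$ for $t\le T$. *Primal averaging* is the scheme

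$$(\mathsf Pw)_t=\frac1{\tau_t}\sum_{j\le t}\alpha_jw_{j-1}.$$

**Definition 3.2** (Admissible scheme). A scheme is admissible if, when it is run on any convex Lipschitz function $f$ with any subgradients $s_t\in\partial f(y_t)$, $t\le N$, it satisfies

$$f(\bar w)-f(u)\le\frac{\|u\|^2+\sum_{t\le N}\alpha_t^2\|s_t\|^2}{2\tau}\qquad\text{for all }u.\tag{2}$$

This is the classical bound for the averaged subgradient method. Both $\mathsf P$ and SGD with output weights $p_t=\alpha_{t+1}/\tau$ are admissible (Appendix A.1). For constant steps, the latter is SWA with $w_0$ included in the average.

### 3.3. Stability, Generalization and Expansion

Let $\bar w,\bar w'$ be the outputs on datasets $S,S'$ that differ in one example. Define

$$\mathrm{Stab}(\mathsf A)=\sup_{g,S,S',z}\mathbb E[g(\bar w;z)-g(\bar w';z)],\qquad \mathrm{Gen}(\mathsf A)=\sup_{g,\mathcal D}\big|\mathbb E[R_{\mathcal D}(\bar w)-R_S(\bar w)]\big|.$$

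Then $\mathrm{Gen}\le\mathrm{Stab}$ (Hardt et al., 2016, Theorem 2.2).

**Definition 3.3** (Expansion). For $0\le k\le T$, let $W^k_t=0$ for $t<k$, let $W^k_k=1$, and let

$$W^k_t=W^k_{t-1}+\alpha_t\beta(\mathsf AW^k)_t\qquad(t>k).$$

Write $W=W^0$. The expansion of the scheme is $\Lambda(\mathsf A)=(\mathsf AW)_N$.

For SGD, $W_t=\prod_{j\le t}(1+\alpha_j\beta)$. Since $\mathsf A$ is linear and takes convex combinations, induction on $t$ gives two facts.

- **(E1)** $W^k_t$ is non-decreasing in $t$ and non-increasing in $k$, and $W_t\le e^{\beta\tau_t}$.
- **(E2)** The recursion $v_0=0$, $v_t=v_{t-1}+\alpha_t(\beta(\mathsf Av)_t+b_t)$ has solution $v=\sum_{j\ge1}\alpha_jb_jW^j$. For $b\equiv1$, this equals $(W-1)/\beta$.

The next two lemmas reduce stability and generalization to scalar recursions. They are proved in Appendix A.

**Lemma 3.4.** *Let $v^i_0=0$ and*

$$v^i_t=v^i_{t-1}+\alpha_t\big(\min\{1,\beta(\mathsf Av^i)_t\}+\mathbf 1\{i_t=i\}\big),$$

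*and put $\sigma(\mathsf A)=\max_i\mathbb E(\mathsf Av^i)_N$. Every scheme satisfies*

$$\tfrac14L^2\sigma(\mathsf A)\le\mathrm{Stab}(\mathsf A)\le2L^2\sigma(\mathsf A)\le\frac{2L^2}{\beta n}\big(\Lambda(\mathsf A)-1\big).$$

**Lemma 3.5.** *For every scheme and every $1\le k\le T$,*

$$\mathrm{Gen}(\mathsf A)\ge\frac{L^2}{192\beta n}\sum_{t=0}^Tp_t\min\Big\{\sqrt{\min(k,n)},\ \beta k\alpha_kW^k_t\Big\}.$$

By (E1), for any $t\ge k$ the sum is at least $q_{Nt}$ times the minimum evaluated at $t$.

*Remark* 3.6 (Bounded losses). Lemma 3.5 holds for losses in $[0,1]$ if $(L,\beta)$ is replaced, also in $W^k$, by any positive $(L',\beta')$ with

$$L'\le L,\qquad L'^2\le1/(4\tau),\qquad\beta'+2L'^2\le\beta.$$

This is shown at the end of Appendix A.3.

## 4. Generalization Bound under the Exact Convex Guarantee

Inequality (2) concerns only the output, but it constrains every query.

**Lemma 4.1.** *Let $\mathsf A$ be admissible. Then $p_t=\alpha_{t+1}/\tau$, and for all real numbers $v_0,\dots,v_T$ and $r$,*

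$$\sum_{t\le N:\ (\mathsf Av)_t\le r}\alpha_t(v_{t-1}-r)\le0.\tag{3}$$

*Proof sketch.* A maximum of affine functions with suitably scaled orthogonal gradients makes (2) an equality. We perturb the Gram matrix of the gradients by $\epsilon$, so that the run reproduces a one-dimensional convex function along the sequence $v$. Comparing the terms of order $\epsilon$ in (2) gives both claims. See Appendix B.1. □

### 4.1. Constant Step Sizes

Define

$$B(x)=\sum_{m\ge0}\frac{x^m}{m!(m+1)!}=\frac{I_1(2\sqrt x)}{\sqrt x},$$

where $I_1$ is the modified Bessel function. The standard asymptotic $I_1(s)\sim e^s/\sqrt{2\pi s}$ gives $B(x)=\Theta(x^{-3/4}e^{2\sqrt x})$ for $x\ge1$.

**Theorem 4.2.** *Let $\alpha_t=\alpha$, $h=\alpha\beta$ and $x=hT$.*

*(i) For all $\alpha,T,n$, every admissible scheme satisfies*

$$\Lambda(\mathsf A)\ge\Lambda(\mathsf P)=\sum_{m=0}^T\binom Tm\frac{h^m}{(m+1)!},\qquad\mathrm{Stab}(\mathsf A)\ge\tfrac18\mathrm{Stab}(\mathsf P).$$

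*Moreover, $(1-h/2)B(x)\le\Lambda(\mathsf P)\le B(x)$.*

*(ii) If $x\ge2$ and $\min\{n,1/h\}\ge e^{4\sqrt x}$, then the infima of $\mathrm{Gen}$ and $\mathrm{Stab}$ over admissible schemes are both*

$$\Theta\left(\frac{L^2}{\beta n}\cdot\frac{e^{2\sqrt{\alpha\beta T}}}{(\alpha\beta T)^{3/4}}\right)$$

*with absolute constants. Primal averaging attains this order.*

*Proof sketch.* For a non-decreasing sequence $v$, inequality (3) shows that the $m$-th smallest query of $\mathsf A$ is at least the $m$-th query of $\mathsf P$. The recursions of Section 3.3 are therefore smallest for $\mathsf P$, whose expansion can be computed explicitly. See Appendix B.2. □

*Remark* 4.3. SWA with $w_0$ included has expansion $\sum_m\binom Tm h^m/(m+1)$. The optimal scheme replaces $m+1$ by $(m+1)!$. A factor $1+h/t$ at step $t$ would give expansion at most $(eT)^h$, which part (i) rules out for fixed $h\le1$ and large $T$. Some restriction is necessary in part (ii), since every scheme has $\mathrm{Stab}\le2L^2\tau\min\{1,T/n\}$.

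*Remark* 4.4. For constant steps, signed weights do not help. Any method $y_t=-\alpha\sum_{j<t}q_{tj}s_j$ with fixed real coefficients that satisfies (2) is an averaging scheme (Appendix B.3). Theorem 4.2 therefore covers all such methods.

### 4.2. Decaying Step Sizes

**Theorem 4.5.** *Fix $c,L,\beta>0$, and let $\alpha_t=c/t$ and $a=c\beta$. For all $T$ and $n$,*

$$\mathrm{Stab}(\mathsf P)\le\frac{2L^2e^{2a}}{\beta n}\exp\Big(2\sqrt{a(1+\ln T)}\Big).$$

*Conversely, suppose $T$ is sufficiently large and $n\ge e^{4\sqrt{a\ln T}}$, which includes the case $T\le n$. Then every admissible scheme satisfies*

$$\mathrm{Gen}(\mathsf A)\ge\frac1n\exp\Big(2\sqrt{a\ln T}-C(\ln T)^{1/4}\Big),$$

*even for losses in $[0,1]$. The constant $C$ and the threshold on $T$ depend only on $c,L,\beta$.*

*Proof sketch.* Applying (3) to step sequences limits how long a scheme can keep the weight of a past gradient small. This gives, for $1\le k\le t\le T$,

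$$W^k_t\ge\frac{\sqrt{\tau_k}}{\sqrt{\tau_t}+\sqrt\beta\,\tau_t}\prod_{i=k+1}^t\Big(1+\alpha_i\sqrt{\beta/\tau_{i-1}}\Big).\tag{4}$$

A similar product bounds the expansion of $\mathsf P$ from above. See Appendix B.4. □

*Remark* 4.6. Averaging only the output does not achieve this rate. For SWA,

$$W^k_t=\prod_{k<i\le t}(1+a/i)=\Omega((t/k)^a).$$

Let $T\le n$, $t=\lceil T/2\rceil$ and $k=\lceil T^{2a/(1+2a)}\rceil$. Apply Remark 3.6 with $L'^2=1/(4\tau)$ and $\beta'=\beta-2L'^2$, which changes $a$ by $O(1/\ln T)$. The resulting gap is $\Omega(T^{a/(1+2a)}/(n\ln T))$.

For $a<1$, this exceeds the bound in Theorems 5.1 and 5.2 of Wang et al. (2024a), so those statements do not hold for $\alpha_t=c/t$. Their Eq. (54) substitutes $c/t$ into an estimate derived for a constant step size. Wang et al. (2024b) list the result for the constant step size $c/T$, and our example does not contradict that version.

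## 5. Generalization Bound under Approximate Guarantees

We now drop admissibility. Let $\Pi_m$ be the projection onto the first $m$ coordinates. A function $f$ on $\mathbb R^M$ is a *zero-chain* if, for all $x$ and $0\le m<M$, the gradient $\nabla f(\Pi_mx)$ is supported on the first $m+1$ coordinates.

**Lemma 5.1.** *Any scheme run on a $(\beta/2)$-smooth zero-chain on $\mathbb R^M$ satisfies*

$$|w_t[M]|\le2^{1-M}\|\nabla f(0)\|\,W_t/\beta.$$

Reaching the end of the chain therefore requires expansion exponential in its length. The proof is in Appendix C.1.

### 5.1. Keeping the Convex Rate

**Theorem 5.2.** *Fix $K>0$. Suppose a scheme satisfies $f(\bar w)-\min f\le K/\tau$ on every convex, $\beta$-smooth, $\beta$-Lipschitz function with a minimizer in the unit ball. Then*

$$\Lambda(\mathsf A)\ge2^{\sqrt{\beta\tau/(64K)}-1}.$$

*If also $\alpha_t=c/t$, $n\ge e^{\sqrt{\ln T}}$ and $T\ge T_0(c,L,\beta,K)$, then $\mathrm{Gen}(\mathsf A)\ge e^{\gamma\sqrt{\ln T}}/n$ for some $\gamma=\gamma(c\beta,K)>0$, even for losses in $[0,1]$.*

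*Proof sketch.* We apply Lemma 5.1 to a Lipschitz version of Nesterov's chain, of length about $\sqrt{\beta\tau/K}$. See Appendices C.2 and C.3. □

### 5.2. Keeping the Stationarity Rate

**Theorem 5.3.** *Fix $K\ge1$. Suppose there is a time $1\le t\le T$ with $q_{Nt}\ge1/K$ such that, on every $\beta$-smooth $f$ bounded below, the convex hull of $w_0,\dots,w_t$ contains a point $y$ with*

$$\|\nabla f(y)\|^2\le K\big(f(0)-\inf f\big)/\tau.$$

*Then $\Lambda(\mathsf A)\ge K^{-1}2^{\beta\tau/(3648K)-1}$. If also $\alpha_t=c/t$ and $T_0(c,L,\beta,K)\le T\le n$, then $\mathrm{Gen}(\mathsf A)\ge T^\gamma/n$ for some $\gamma=\gamma(c\beta,K)>0$, even for losses in $[0,1]$.*

*Proof sketch.* We use the non-convex chain of Carmon et al. (2020), whose length can be taken proportional to $\beta\tau/K$. See Appendix C.4. □

*Remark* 5.4. Both exponents have the right order of growth in $\tau$. For steps $c/t$, inequality (2) shows that $\mathsf P$ meets the hypothesis of Theorem 5.2 with $K=\frac12+(c\beta)^2$. When $\alpha_1\beta\le1$, the descent lemma shows that SWA meets the hypothesis of Theorem 5.3 with $t=\lceil T/2\rceil$ and $K=6$, and its expansion is at most $e^{\beta\tau}$.

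## 6. Conclusion

Among schemes that keep the classical convex guarantee, averaging can reduce the logarithm of the non-convex expansion from about $\beta\tau$ to about $2\sqrt{\beta\tau}$, and no further. We proved this for constant steps with $\alpha\beta\le1$ and for steps $c/t$. The reduction comes from evaluating gradients at the average. Keeping SGD's stationarity rate, in the sense of Theorem 5.3, limits the reduction to a constant factor.

**Limitations.** The results are worst-case comparisons at prescribed step sizes, and they exclude weights that depend on the data or the sampled indices. We prove the constant 2 only under the exact guarantee (2). The gain of primal averaging has a cost: for steps $c/t$ and large $T$, Theorems 4.5 and 5.3 show that it fails the latter's hypothesis for every fixed $K$. We also do not claim that it improves on SWA for convex losses.

# Supplementary Material

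## A. Proofs of the Basic Properties

### A.1. Two Admissible Schemes

We recall the standard arguments. With $w_N=w_T-\alpha_Ns_N$,

$$\sum_{t\le N}\alpha_t\langle s_t,w_{t-1}-u\rangle=\tfrac12\Big(\|u\|^2-\|w_N-u\|^2+\sum_{t\le N}\alpha_t^2\|s_t\|^2\Big).$$

It suffices to bound $\tau(f(\bar w)-f(u))$ by the left side.

For $\mathsf P$, put $y_0=0$. Convexity and the identity $\tau_ty_t-\tau_{t-1}y_{t-1}=\alpha_tw_{t-1}$ give

$$\tau_tf(y_t)-\tau_{t-1}f(y_{t-1})-\alpha_tf(u)\le\alpha_t\langle s_t,w_{t-1}-u\rangle.$$

Summing over $t\le N$ proves the bound.

For averaged SGD, convexity at $\bar w$ gives

$$\tau f(\bar w)-\sum_{t\le T}\alpha_tf(w_{t-1})-\alpha_Nf(u)\le\alpha_N\langle s_N,w_T-u\rangle.$$

Add the inequalities $\alpha_t(f(w_{t-1})-f(u))\le\alpha_t\langle s_t,w_{t-1}-u\rangle$ for $t\le T$. □

### A.2. Proof of Lemma 3.4

Let $S,S'$ differ at position $i$, and run both with the same indices. The gradients at step $t$ differ by at most

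$$\min\{2L,\beta\|y_t-y'_t\|\}+2L\,\mathbf 1\{i_t=i\}.$$

Induction gives $\|w_t-w'_t\|\le2Lv^i_t$, and hence $\mathrm{Stab}\le2L^2\sigma$. Dropping the truncation and using (E2) gives $v^i\le\sum_j\alpha_j\mathbf 1\{i_j=i\}W^j$. Taking expectations yields $\sigma\le(\Lambda-1)/(\beta n)$.

For the lower bound, take $g(w;z)=-H_\rho(w)-Lzw/2$ on $\mathbb R$, with $z\in\{0,1\}$ and $\rho=L/(2\beta)$. This loss is $L$-Lipschitz and $\beta$-smooth. On the all-zero dataset the iterates stay at zero. If $z_i$ is changed to 1, they equal $Lv^i_t/2$. The loss at $z=1$ then decreases by at least $L^2(\mathsf Av^i)_N/4$. □

### A.3. Proof of Lemma 3.5 and Remark 3.6

**The problem.** Let $d=\min(k,n)$ and $\rho=L/(2\beta\sqrt d)$. Draw $z=(b,\xi)$ uniformly from $\{1,\dots,d\}\times\{\pm1\}$, and set

$$g(w;z)=-\sum_{l=1}^dH_\rho(w[l])-\frac L2\,\xi\,w[b].$$

This loss is $L$-Lipschitz and $\beta$-smooth, and

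$$R_{\mathcal D}(w)-R_S(w)=\frac L{2n}\sum_i\xi_iw[b_i].\tag{5}$$

Condition on the sampled indices and on $b_1,\dots,b_n$. Fix a coordinate $l$, and let $I=\{i:b_i=l\}$. The sequence $x_t=w_t[l]$ satisfies

$$x_t=x_{t-1}+\alpha_t\Big(H'_\rho((\mathsf Ax)_t)+\tfrac L2\xi_{i_t}\mathbf 1\{i_t\in I\}\Big).$$

It is an odd function of the signs $(\xi_i)_{i\in I}$. Define

$$D_ix_t=\tfrac12\big(x_t|_{\xi_i=1}-x_t|_{\xi_i=-1}\big),\qquad J_t=\sum_{i\in I}\mathbb E_\xi D_ix_t=\sum_{i\in I}\mathbb E_\xi[\xi_ix_t].$$

Since $H'_\rho$ is non-decreasing, induction shows that $D_ix_t$ is non-negative and non-decreasing in $t$.

**Controlling saturation.** Pass from $\xi$ to $-\xi$ by flipping one sign at a time. Let $\xi^{(i)}$ be the vector just before sign $i$ is flipped. By oddness, for every $s\le t$,

$$|x_s(\xi)|\le\sum_{i\in I}D_ix_s(\xi^{(i)})\le\sum_{i\in I}D_ix_t(\xi^{(i)}).$$

Each $\xi^{(i)}$ is uniform, so $\mathbb E_\xi\max_{s\le t}|x_s|\le J_t$.

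Suppose $J_t\le\rho/4$. By Markov's inequality, the run leaves $[-\rho,\rho]$ by time $t$ with probability at most $1/4$. For each $i$, with probability at least $1/2$, both this run and the run with $\xi_i$ flipped stay in the interval. On that event (E2) gives

$$D_ix_t=\frac L2\sum_{j:\,i_j=i}\alpha_jW^j_t.$$

Off that event, $D_ix_t\ge0$. Let $\nu=\#\{j\le k:b_{i_j}=l\}$. By (E1) and the monotonicity of the step sizes, we conclude in all cases that

$$J_t\ge\min\Big\{\frac\rho4,\ \frac L4\,\nu\,\alpha_kW^k_t\Big\}.$$

**Removing the conditioning.** We have $\mathbb E\nu=k/d$. By (1),

$$\mathbb E\nu^2\le\frac{k+k^2/n}d+\frac{k^2}{d^2}\le\frac{3k^2}{d^2}.$$

The Paley–Zygmund inequality gives $\Pr(\nu\ge k/(2d))\ge1/12$. Therefore

$$\mathbb EJ_t\ge\frac L{96\beta d}\min\{\sqrt d,\ \beta k\alpha_kW^k_t\}.$$

Sum over the $d$ coordinates, average with the weights $p_t$, and use (5). This proves the lemma.

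**Bounded losses.** Build $g$ with parameters $(L',\beta')$. All queries and the output lie in the ball of radius $L'\tau$, on which $|g|\le L'^2\tau\le1/4$. Define $\chi$ by $\chi(0)=0$ and $\chi'(r)=\min\{1,(3/2-2|r|)_+\}$. The loss $\frac12+\chi(g)$ takes values in $[0,1]$, is $L'$-Lipschitz, and is $(\beta'+2L'^2)$-smooth. On the ball it equals $\frac12+g$ and has the same gradient, so the run and the gap are unchanged. □

## B. Proofs under the Exact Convex Guarantee

### B.1. Proof of Lemma 4.1

Write $\eta=\mathsf Av$. Let $\phi:\mathbb R\to\mathbb R$ be convex, and let $\ell_t(x)=\lambda_tx+\mu_t$ be any supporting line of $\phi$ at $\eta_t$. We prove that

$$\tau\phi(\eta_N)\le\sum_{t\le N}\alpha_t\ell_t(v_{t-1}).\tag{6}$$

After translating $v$ and $\phi$, we may assume $v_0=0$.

**Construction.** Define a symmetric $N\times N$ matrix by

$$\Gamma_{jj}=1/\alpha_j,\qquad\Gamma_{ij}=-\epsilon\lambda_j(v_i-v_{i-1})/\alpha_i\quad(i<j).$$

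All asymptotics in this proof are for $\epsilon\downarrow0$ with everything else fixed. For small $\epsilon$, the matrix is positive definite. Let $s_1,\dots,s_N$ be the columns of $\Gamma^{1/2}$, and set

$$f_j(x)=\langle s_j,x\rangle+\epsilon\mu_j,\qquad f=\max_jf_j,\qquad w_t=-\sum_{i\le t}\alpha_is_i,\qquad y_t=-\sum_{i<t}q_{ti}\alpha_is_i.$$

**These points form a run on $f$.** Suppose $q_{tj}=0$, which includes every $j\ge t$. Then only indices $i<j$ contribute to $y_t$, and so

$$f_j(y_t)=\epsilon\lambda_j\sum_iq_{ti}(v_i-v_{i-1})+\epsilon\mu_j=\epsilon\ell_j(\eta_t)\le\epsilon\phi(\eta_t),$$

with equality for $j=t$. If instead $q_{tj}>0$, then $f_j(y_t)=-q_{tj}+O(\epsilon)<\epsilon\phi(\eta_t)$. Hence $s_t\in\partial f(y_t)$ for every $t$, and $f(y_N)=\epsilon\phi(\eta_N)$.

**The comparator.** We have $f_j(w_N)=-1+O(\epsilon)$ for all $j$, and $\Gamma^{-1/2}$ stays bounded. There is therefore a point $u$ with $\|u-w_N\|=O(\epsilon)$ at which every $f_j$ equals $-1$. At this point,

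$$\tau f(u)=\sum_j\alpha_jf_j(u)=-\langle w_N,u\rangle+\epsilon\sum_j\alpha_j\mu_j.$$

Substituting into (2) and completing the square gives

$$\begin{aligned}\epsilon\tau\phi(\eta_N)&\le\epsilon\sum_j\alpha_j\mu_j+\tfrac12\|u-w_N\|^2-\sum_{i<j}\alpha_i\alpha_j\Gamma_{ij}\\&=\epsilon\sum_j\alpha_j(\mu_j+\lambda_jv_{j-1})+O(\epsilon^2).\end{aligned}$$

Dividing by $\epsilon$ and passing to the limit proves (6).

**Conclusion.** The choices $\phi(x)=\pm x$ give $\tau\eta_N=\sum_t\alpha_tv_{t-1}$ for every $v$, which identifies the output weights. For $\phi(x)=(r-x)_+$, take $\ell_t(x)=r-x$ when $\eta_t\le r$ and $\ell_t=0$ otherwise. The left side of (6) is non-negative, so (3) follows. □

### B.2. Proof of Theorem 4.2

**Rearrangement.** Let $v$ be non-decreasing, and let $r$ be the $m$-th smallest of $(\mathsf Av)_1,\dots,(\mathsf Av)_t$. The index set in (3) has at least $m$ elements, and the mean of $v_{i-1}$ over it is at most $r$. That mean is at least the mean of $v_0,\dots,v_{m-1}$. Thus $r\ge(\mathsf Pv)_m$, and every non-decreasing $\psi$ satisfies

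$$\sum_{i\le t}\psi((\mathsf Av)_i)\ge\sum_{i\le t}\psi((\mathsf Pv)_i).\tag{7}$$

**Comparison.** Let the sequence $\zeta_t$ and the function $\psi$ on $[0,\infty)$ be non-negative and non-decreasing. Define

$$v_t=\zeta_t+\alpha\sum_{1\le i\le t}\psi((\mathsf Av)_i),$$

and define $v^*$ in the same way with $\mathsf P$. The sequence $v$ is non-decreasing, so (7) and induction give $v\ge v^*$. Both schemes have uniform output weights, hence $(\mathsf Av)_N\ge(\mathsf Pv^*)_N$.

Taking $\psi(r)=\beta r$ and $\zeta_t=\mathbf 1\{t\ge k\}$ shows that $\mathsf P$ minimizes every $W^k_t$ and $\Lambda$. Taking $\psi(r)=\min\{1,\beta r\}$ and $\zeta_t=\alpha\,\#\{j\le t:i_j=i\}$ shows that it minimizes $\sigma$. Lemma 3.4 then gives the factor 8.

**Closed form.** For the rest of this proof, $W$ and $W^k$ refer to $\mathsf P$. Pascal's rule and the identity $\frac1t\sum_{j<t}\binom jm=\binom{t-1}m/(m+1)$ verify that

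$$W_t=\sum_m\binom tm\frac{h^m}{m!},\qquad(\mathsf PW)_t=\sum_m\binom{t-1}m\frac{h^m}{(m+1)!}.$$

For every $m\ge0$,

$$\frac{T^m}{m!}\Big(1-\frac{m(m+1)}{2T}\Big)\le\binom Tm\le\frac{T^m}{m!}.$$

Also $\sum_mm(m+1)x^m/(m!(m+1)!)=xB(x)$. Together these give $(1-h/2)B(x)\le\Lambda(\mathsf P)\le B(x)$, which completes part (i).

**Part (ii).** The upper bound follows from Lemma 3.4. For the lower bound, take $k=\lfloor1/h\rfloor$, so that $1/2\le hk\le1$ and $2k\le T$.

We claim that $W^k_t\ge W_t/(2e^2)$ for $t\ge k$. For $k\le t\le2k$, this holds because $W^k_t\ge1$ and $W_t\le e^2$. At time $2k$, the partial sums satisfy

$$\sum_{j\le2k}W^k_j\ge k+1,\qquad\sum_{j\le2k}W_j\le(2k+1)e^2.$$

Afterwards, the pair consisting of the current value and the partial sum evolves by the same non-negative linear map for both sequences. The claim follows.

Furthermore, $W_t\le\sum_mx^m/(m!)^2\le e^{2\sqrt x}\le\sqrt{2\min(k,n)}$. By the comparison above, for any admissible scheme and any $t\ge k$, the minimum in Lemma 3.5 is at least $W_t/(4e^2)$. These times include the later half of $\{0,\dots,T\}$, and $W$ is non-decreasing. Hence

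$$\mathrm{Gen}(\mathsf A)\ge\frac{L^2}{192\beta n}\cdot\frac{\Lambda(\mathsf P)}{8e^2}\ge\frac{L^2B(x)}{3072e^2\beta n}.\qquad\square$$

### B.3. Proof of Remark 4.4

Suppose $q_{tj}\le0$ for some $1\le j<t\le N$. Run the method on $f(x)=\max_{l\le T}x[l]$, always returning the basis vector of the smallest active index. We claim that $f(y_N)\ge0$.

If some coordinate is unused in the first $T$ steps, then $y_N$ vanishes there and the claim holds. Otherwise, step $t$ uses coordinate $t$ for every $t\le T$. The tie-breaking rule then forces $q_{tj}>0$ for $j<t\le T$. So $q_{Nj}\le0$ for some $j$, and again $f(y_N)\ge0$.

With $u=-\alpha(1,\dots,1)$, inequality (2) now gives $\alpha\le\alpha(T+N)/(2N)<\alpha$, a contradiction.

Thus $q_{tj}>0$ for all $j<t$, and the proof in Appendix B.1 applies unchanged. If $v\ge0$ and $(\mathsf Av)_t<0$, then (3) fails at $r=(\mathsf Av)_t$. All weights on the iterates are therefore non-negative, and they sum to one by construction. □

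### B.4. Proof of Theorem 4.5

**Upper bound.** For $\mathsf P$, put $Z_t=\sum_{j\le t}\alpha_jW_{j-1}$, $\kappa_t=\sqrt{\beta/\tau_t}$ and $\delta_t=\alpha_t\kappa_t$. Let $V_0=1$ and $V_t=\max\{W_t,\kappa_tZ_t\}$. Since $\kappa_t$ decreases,

$$\kappa_tZ_t\le(1+\delta_t)V_{t-1},\qquad W_t=W_{t-1}+\delta_t\kappa_tZ_t\le(1+\delta_t+\delta_t^2)V_{t-1}.$$

We have $\sum_{t\le T}\delta_t\le2\sqrt{\beta\tau_T}$ and $\sum_t\delta_t^2\le a\sum_tt^{-2}\le2a$. Thus

$$\Lambda(\mathsf P)\le W_T\le\exp\big(2\sqrt{\beta\tau_T}+2a\big).$$

Now use $\tau_T\le c(1+\ln T)$ and Lemma 3.4.

**Proof of (4).** Fix $1\le j<t$. Apply (3) with $v_l=\mathbf 1\{l\ge j\}$, for which $(\mathsf Av)_i=q_{ij}$. For $0\le r<1$, this gives

$$\sum_{i>j:\ q_{ij}\le r}\alpha_i\le\frac{r\tau_j}{1-r},\qquad\text{hence}\qquad\sum_{j<i\le t:\ q_{ij}>r}\alpha_i\ge\tau_t-\frac{\tau_j}{1-r}.$$

Integrating over $0\le r\le1-\tau_j/\tau_t$ yields

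$$\sum_{j<i\le t}\alpha_iq_{ij}\ge\tau_t-\tau_j-\tau_j\ln\frac{\tau_t}{\tau_j}\ge\sum_{j<i\le t}\alpha_i\Big(1-\frac{\tau_j}{\tau_{i-1}}\Big).\tag{8}$$

The increments $\Delta_j=W^k_j-W^k_{j-1}$ are non-negative. Using (8) and exchanging the order of summation,

$$W^k_t=1+\beta\sum_{k\le j<t}\Delta_j\sum_{j<i\le t}\alpha_iq_{ij}\ge1+\beta\sum_{k<i\le t}\frac{\alpha_i}{\tau_{i-1}}\sum_{k<l<i}\alpha_lW^k_{l-1}.$$

Induction gives $W^k_t\ge U_t$, where $U_k=1$, $X_k=0$ and

$$U_t=U_{t-1}+\beta\alpha_tX_{t-1}/\tau_{t-1},\qquad X_t=X_{t-1}+\alpha_tU_{t-1}.$$

Let $E_t=\sqrt{\tau_t}\,U_t+\sqrt\beta X_t$. Then

$$E_t\ge\sqrt{\tau_{t-1}}\,U_t+\sqrt\beta X_t=\Big(1+\alpha_t\sqrt{\beta/\tau_{t-1}}\Big)E_{t-1}.$$

Since $E_k=\sqrt{\tau_k}$ and $X_t\le\tau_tU_t$, inequality (4) follows.

**Lower bound.** Take $k=\lceil e^{4\sqrt{a\ln T}}\rceil\le n$ and $t=\lfloor T/2\rfloor$. For large $T$ we have $k\le t$, and Lemma 4.1 gives $q_{Nt}=1-\tau_t/\tau=\Omega(1/\ln T)$.

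By $\ln(1+\delta)\ge\delta-\delta^2/2$, the logarithm of the product in (4) is at least

$$2\sqrt\beta\,(\sqrt{\tau_t}-\sqrt{\tau_k})-a=2\sqrt{a\ln T}-O((\ln T)^{1/4}).$$

The prefactor in (4) is $\Omega(1/\ln T)$. Also $\beta k\alpha_k=a$ and $\sqrt k\ge e^{2\sqrt{a\ln T}}$. Lemma 3.5 now gives the stated bound.

For losses in $[0,1]$, use Remark 3.6 with $L'^2=1/(4\tau)$ and $\beta'=\beta-2L'^2$, which is allowed for large $T$. Admissibility does not depend on $\beta$, so (4) holds with $\beta'$. The leading exponent changes by $o(1)$, and the bound loses a factor $O(\ln T)$. Both changes are absorbed in $C$. □

## C. Proofs under Approximate Guarantees

### C.1. Proof of Lemma 5.1

Consider the norm $\mathcal N(x)=\max_{0\le m<M}2^m\|x-\Pi_mx\|$. For $m\ge1$, the zero-chain property gives

$$\|\nabla f(x)-\Pi_m\nabla f(x)\|\le\|\nabla f(x)-\nabla f(\Pi_{m-1}x)\|\le\tfrac\beta2\|x-\Pi_{m-1}x\|.$$

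Also $\|\nabla f(x)\|\le\|\nabla f(0)\|+\frac\beta2\|x\|$. Hence

$$\mathcal N(\nabla f(x))\le\|\nabla f(0)\|+\beta\,\mathcal N(x).$$

Induction and (E2) give $\mathcal N(w_t)\le\|\nabla f(0)\|(W_t-1)/\beta$. The term $m=M-1$ yields the claim. □

### C.2. From Expansion to the Generalization Gap

Let $\alpha_t=c/t$ and $a=c\beta$. Suppose $W_t\ge2^M$, where $M$ is sufficiently large in terms of $a$. We show that

$$\mathrm{Gen}(\mathsf A)\ge\frac{C_aL^2\,q_{Nt}}{\beta n(1+\beta\tau)}\min\big\{\sqrt n,\ 2^{M/(1+2a)}\big\}\tag{9}$$

for a constant $C_a>0$.

Take $k=\lceil2^{2M/(1+2a)}\rceil$. By (E1), $2^M\le(et)^a$. Since $2/(1+2a)<1/a$, it follows that $k\le t$ for large $M$.

By (E2), the sequence $V=1+\beta\sum_{j>k}\alpha_jW^j$ equals 1 up to time $k$ and afterwards obeys the recursion of $W$. Induction gives $W\le e^{\beta\tau_k}V$, and so

$$2^M\le W_t\le(ek)^a(1+\beta\tau)W^k_t.$$

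Therefore $W^k_t\ge2^{M/(1+2a)}/\big((2e)^a(1+\beta\tau)\big)$, and Lemma 3.5 proves (9). □

### C.3. Proof of Theorem 5.2

Let $M$ be the largest integer strictly below $\sqrt{\beta\tau/(64K)}$. If $M=0$, the bound on $\Lambda$ follows from $\Lambda\ge1$. Otherwise put $\rho=M^{-1/2}$ and

$$f(x)=\frac18\sum_{i=1}^MH_\rho\big(x[i-1]-x[i]\big),\qquad x[0]:=\rho.$$

This is a convex, $(\beta/2)$-smooth, $(\beta/4)$-Lipschitz zero-chain. It attains its minimum 0 at the unit vector $(\rho,\dots,\rho)$, and $\|\nabla f(0)\|=\beta\rho/8$.

If $x[M]\le\rho/2$, Jensen's inequality gives

$$f(x)\ge\frac M8H_\rho\Big(\frac\rho{2M}\Big)=\frac\beta{64M^2}>\frac K\tau.$$

Thus $\bar w[M]>\rho/2$. Lemma 5.1 gives $w_s[M]\le2^{-M}\rho W_s/4$ for every $s$. Averaging with the weights $p_s$ yields $\Lambda\ge2^{M+1}$.

Now let $t$ be the first time with $w_t[M]\ge\rho/4$. Then $W_t\ge2^M$. The last coordinate of $\nabla f$ is bounded by $\beta\rho/8$, so every iterate has $w_s[M]\le\beta\rho\tau/8$. Consequently,

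$$\frac\rho2<\bar w[M]\le\frac\rho4+q_{Nt}\frac{\beta\rho\tau}8,\qquad\text{so}\qquad q_{Nt}>\frac2{\beta\tau}.$$

For steps $c/t$, we have $\tau=\Theta(\ln T)$ and $M=\Theta(\sqrt{\ln T})$. Inequality (9) gives the bound on $\mathrm{Gen}$.

The hypothesis also holds with $\beta/2$ in place of $\beta$. Repeating the argument with $\beta'=\beta/2$ and $L'^2=1/(4\tau)$, and using Remark 3.6, gives the result for losses in $[0,1]$ after adjusting $\gamma$. □

### C.4. Proof of Theorem 5.3

We use the construction of Carmon et al. (2020), with the constants recorded by Arjevani et al. (2023, Lemma 2). For every $M\ge1$, there is a 152-smooth zero-chain $F$ on $\mathbb R^M$ such that

$$F(0)-\inf F\le12M,\qquad\|\nabla F\|_\infty\le23,\qquad\|\nabla F(x)\|>1\ \text{ whenever }|x[M]|<1.$$

Only the first coordinate of $\nabla F(0)$ can be non-zero, so $\|\nabla F(0)\|\le23$.

Let $M=\lfloor\beta\tau/(3648K)\rfloor$. The bound on $\Lambda$ is trivial if $M=0$. Otherwise take $f=\beta F/304$, which is $(\beta/2)$-smooth. The hypothesis provides a point $y$ in the convex hull of $w_0,\dots,w_t$ with

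$$\|\nabla F(y)\|^2\le\frac{3648KM}{\beta\tau}\le1.$$

Hence $|y[M]|\ge1$. Lemma 5.1 and (E1) give $1\le2^{1-M}(23/304)W_t$, so $W_t\ge2^M$. It follows that $\Lambda\ge q_{Nt}W_t\ge2^M/K$.

For steps $c/t$, we have $M=\Theta(\ln T)$. When $T\le n$, inequality (9) gives $\mathrm{Gen}\ge T^\gamma/n$ for large $T$. Bounded losses are handled as in Appendix C.3. □
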